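# Local Updates Amplify Byzantine Attacks: Tight Error Floors for Federated Learning with Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Average Gradient Algorithm (RAGA) of Zuo et al. lets each user take an arbitrary number $K$ of local steps and aggregates the uploads by a geometric median. We determine the cost of these local steps, both for RAGA and for every other server that receives the same uploads. Let $\eta\le1/L$ be the local learning rate, $L$ the smoothness constant, $\theta$ the data heterogeneity and $\beta<1/2$ the Byzantine share of the data.

For non-convex losses, the smallest expected gradient norm that any server can guarantee is $\Theta(\theta(1+\beta LK\eta))$, even with unlimited memory and rounds. Earlier algorithm-independent lower bounds do not grow with $K$. RAGA itself has a floor of order $\theta(1+\eta L)^K$ for fixed $\beta$, so it is exponentially suboptimal.

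For $\mu$-strongly-convex losses, $\eta=1/L$ and $\beta\le1/3$, the minimax optimality gap is $\Theta(\theta^2/\mu+\beta^2L\theta^2\min\{K\eta,1/\mu\}^2)$, and RAGA attains it. When $1/\beta$ is an integer, RAGA also attains the exact asymptotic constant.

## I. Introduction

In federated learning (FL), users train a common model through a central server while keeping their data. To save communication, each user takes $K$ gradient steps of size $\eta$ before uploading. We call $\tau=K\eta$ the *local horizon*.

Some users may be Byzantine and upload arbitrary vectors. When the data are heterogeneous, honest uploads disagree as well, and attackers can hide in this disagreement. The result is an *error floor* that no number of rounds removes. This paper asks how the floor depends on the local horizon.

### A. Related Works

Karimireddy, He and Jaggi [2] proved that every algorithm suffers a squared gradient norm $\Omega(\beta\theta^2)$ and an optimality gap $\Omega(\beta\theta^2/\mu)$. Later work treats more general heterogeneity [3], oracle complexity [4] and general robust aggregation rules [5]. The local horizon does not enter these lower bounds.

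The upper bounds with local updates in [6], [7] assume $L\tau=O(1)$, and the analysis in [8] concerns least squares. Zuo et al. [1] allow any horizon, at the price of a drift term involving a global gradient bound $G$. They remove this term by letting the local learning rate vanish. It is left open whether a better analysis or a better server could remove it instead. Table I compares these results with ours.

**Table I.** Floors for $\|\nabla F\|$ with exact gradients and $\beta$ bounded away from $1/2$. In the first two rows, $F$ is the average of the honest losses.

| Reference | Server | Horizon | Floor |
|---|---|---|---|
| [2], [3] | any | does not enter | $\Omega(\sqrt\beta\,\theta)$ |
| [7] | FedRo | $L\tau\le1/16$ | $O((\sqrt\beta+L\tau)\theta)$ |
| [1] | RAGA | any | $O(\theta+L\tau G)$ |
| Theorem 1 | best possible | any | $\Theta(\theta+\beta L\tau\theta)$ |
| Theorem 2 | RAGA | $L\tau\ge1$ | $\Theta_\beta(\theta(1+\eta L)^K)$ |

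Without attackers, the bias that local updates cause under averaging is studied in [9]–[11]. Our lower bounds have a different cause. They hold for every server, and their dependence on $\tau$ disappears when $\beta=0$.

We use three older ideas:

- The simplex is the classical obstruction in Byzantine vector consensus [12], [13]. Its quantitative relaxation is studied in [14].
- Lemma 2 is a convex-hull variant of Minsker's bound on the geometric median [15]. Related guarantees for enclosing balls appear in [16].
- Lemma 1 builds on the classical non-uniqueness of iterative roots of a monotone map [17].

### B. Motivations and Contributions

Over a long horizon, honest local models move about $\theta\tau$ apart along flat directions of the loss, where the separation costs little. Attackers can force an error of a $\beta$ fraction of that distance in a direction that may be steep. This produces a gradient of size $\beta L\tau\theta$. We make the effect precise as follows.

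- For non-convex losses, we find the minimax floor up to absolute constants for all $\beta<1/2$, all $K$ and all $\eta\le1/L$.
- We give matching upper bounds and examples for RAGA, without a gradient bound $G$.
- For strongly-convex losses, we prove that local updates can raise the optimality gap of every server by a factor of order $\beta^2L/\mu$. In this regime the geometric median is asymptotically optimal, including its constant.

### C. Organization and Notation

Section II states the problem, and Section III describes the attack. Section IV gives the results and Section V concludes. The proofs are in the appendices.

*Notation:* Norms are Euclidean and $a^+=\max\{a,0\}$. We write
$$\Lambda=L\tau,\qquad \tau_a=\eta\sum_{k=0}^{K-1}(1-\eta a)^k,\qquad S_\beta=\frac{\beta}{\sqrt{1-2\beta}},\qquad n=\lceil1/\beta\rceil .$$
For $0<\beta<1/2$ we have $n\ge3$ and $S_{1/n}=1/\sqrt{n(n-2)}\ge\beta$.

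## II. Problem Statement

There are $M$ users with losses $F_m:\mathbb R^p\to\mathbb R$ and data shares $\alpha_m>0$ summing to one. As in [1], the objective is $F=\sum_m\alpha_mF_m$. We put $F^*=\inf F$. The Byzantine users have total share at most $\beta\in(0,1/2)$, and the others form the honest set $\mathcal H$.

Fix $K\ge1$ and $0<\eta\le1/L$, and let $\phi_m(w)=w-\eta\nabla F_m(w)$. Round $t$ has two steps.

**Step 1 (Multi-Local Update).** Given the broadcast $w^t$, an honest user takes $K$ steps and uploads the average of its $K$ gradients,
$$z_m^t=\frac{w^t-\phi_m^K(w^t)}{\tau}.$$
Byzantine users upload arbitrary vectors.

**Step 2 (Aggregation and Broadcasting).** The server sees every upload and its sender. It chooses the next broadcast $w^{t+1}$ and an output $\hat w^t$.

A *server* is any rule for Step 2. It may be randomized and use the whole history. It knows the shares and all numerical parameters. RAGA is the server
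$$\hat w^t=w^{t+1}=w^t-\gamma^t\tau z^t,\qquad z^t\in\arg\min_z\sum_m\alpha_m\|z-z_m^t\|,$$
where $\gamma^t\tau$ is its global learning rate.

**Problem 1.** Determine the minimax floors
$$\mathcal G^*=\inf_{\rm server}\ \sup\ \limsup_{T\to\infty}\mathbb E\|\nabla F(\hat w^T)\|,\qquad \mathcal E^*=\inf_{\rm server}\ \sup\ \limsup_{T\to\infty}\mathbb E\{F(\hat w^T)-F^*\}.$$
The suprema range over dimensions, users, shares, losses, Byzantine sets and attacks. The losses obey Assumptions 1 and 2 below for $\mathcal G^*$, and Assumptions 1–3 for $\mathcal E^*$.

Gradients and medians are exact throughout, which is the case $\sigma=\epsilon=0$ of [1]. The lower bounds therefore also hold for classes that allow gradient noise.

## III. Proposed Attack: The Simplex Attack

Take $n$ users of share $1/n\le\beta$. Choose unit vectors $v_1,\dots,v_n\in\mathbb R^{n-1}$ with $\sum_jv_j=0$ and $\langle v_i,v_j\rangle=-1/(n-1)$ for $i\ne j$. Given $r>0$, put
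$$h=S_{1/n}\,r,\qquad x_m=(n-1)h\,v_m,\qquad y_j(w)=\langle w,v_j\rangle+h .$$
The facet $C_j=\operatorname{conv}\{x_m:m\ne j\}$ lies in the hyperplane $y_j=0$. Its centroid is $c_j=-hv_j$, and its vertices are at distance $h\sqrt{n(n-2)}=r$ from $c_j$. For every $w$,
$$\frac1n\sum_{j=1}^ny_j(w)=h. \tag{1}$$

**Step 1 (Choice of Losses).** In instance $j$, user $j$ is Byzantine. Each honest user $m$ gets a loss that is minimized at $x_m$, nearly flat along $C_j$ and steep across it. The losses are built so that
$$\phi_m^K(w)=x_m+q(w-x_m)\quad\text{for all }w, \tag{2}$$
with a number $q\in[0,1)$ that is the same in all instances.

The true loss $F_j$ is the average of the honest losses. Hence $F$ is also the honest average, and bounds obtained from this attack apply to the objective of [2]–[5] as well.

**Step 2 (Byzantine Upload).** User $j$ uploads $(1-q)(w^t-x_j)/\tau$, as though (2) held for it too.

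Every user now answers every broadcast in the same way in all instances. The law of $\hat w^T$ is therefore independent of the instance. By (1), its distance from the honest hyperplane is at least $h$ on average over $j$.

All our families of instances are finite. Thus a lower bound on the average error for every $T$ holds for one instance for infinitely many $T$, and so bounds the minimax floor.

## IV. Analysis of Convergence and Robustness

### A. Assumption

**Assumption 1 (Smoothness).** Each $F_m$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 2 (Data Heterogeneity).** For some $\theta>0$, $\|\nabla F_m(w)-\nabla F(w)\|\le\theta$ for all $m\in\mathcal H$ and all $w$.

**Assumption 3 (Strong Convexity).** Each $F_m$ is $\mu$-strongly convex, with $0<\mu<L$.

Unlike [1], we do not assume a global gradient bound. Such a bound is incompatible with Assumption 3 on $\mathbb R^p$.

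### B. Convergence Analysis

#### 1) Case I: Non-Convex Loss Functions

**Theorem 1.** Under Assumptions 1 and 2,
$$\tfrac1{45}\,\theta(1+\beta LK\eta)\ \le\ \mathcal G^*\ \le\ 25\,\theta(1+\beta LK\eta).$$

*Proof:* See Appendix A.

**Theorem 2.** Let Assumptions 1 and 2 hold, and put $Q=(1+\eta L)^K-1$.

(a) For any initial point in $\mathbb R^2$, there is a three-user instance on which RAGA, with any global learning rates, has $\|\nabla F(w^t)\|=S_\beta Q\theta$ for all $t$. The attacker always uploads zero.

(b) If $\Lambda\ge1$ and $\gamma^t\equiv1$, then on every instance and under every attack,
$$\frac1T\sum_{t=1}^T\|\nabla F(w^t)\|^2\le\frac{12L(F(w^1)-F^*)}{T}+54(1+S_\beta)^2Q^2\theta^2 .$$

*Proof:* See Appendix B.

**Remark 1.**

- A floor of $O(\theta)$ is achievable if and only if $K\eta=O(1/(\beta L))$. In particular, no aggregation strategy can remove the factor $L^2K^2\eta^2$ from the squared-gradient bound in [1, Theorem 1].
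- The growth with $K$ requires attackers. If $\beta=0$, a server that follows any single user has floor at most $\theta$, for every $K$.
- For fixed $\beta$ and $\eta$, the optimal floor is linear in $K$, while that of RAGA is exponential. Hence $G$ in [1, Theorem 1] cannot be replaced by $\theta$ times any polynomial in $K$.
- The server used for Theorem 1 needs a number of rounds that is independent of $p$ but exponential in $M$. It establishes tightness and is not meant for practice.

#### 2) Case II: Strongly-Convex Loss Functions

Let $w^*$ minimize $F$, and put $\kappa=L/\mu$.

**Theorem 3.** Under Assumptions 1–3, RAGA with $\gamma^t\in(0,1]$ satisfies
$$\sqrt{2(F(w^{T+1})-F^*)}\le\frac{(1+S_\beta)\theta}{\sqrt\mu}+\sqrt L\,S_\beta\theta\tau_\mu+\sqrt L\,\|w^1-w^*\|\prod_{t=1}^T(1-\gamma^t\mu\tau_\mu).$$
Conversely, for every $K$, $\eta$ and $\beta$, there is an instance and an attack for which the left side equals $\sqrt L\,S_\beta\theta\tau_\mu$ for all $T$.

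*Proof:* See Appendix C.

**Theorem 4.** Under Assumptions 1–3, $\mathcal E^*\ge\theta^2/(2\mu)$. In addition:

(a) If $\eta=1/L$ and $K\ge2$, then
$$\mathcal E^*\ge\frac{S_{1/n}^2\,L\,\theta^2}{2(\mu+16/\tau)^2}. \tag{3}$$

(b) For every $\eta\le1/L$, (3) holds if the attacker may also replace each honest upload $z$ by any $\tilde z$ with $\|\tilde z-z\|\le e^{-\Lambda/4}\|\tilde z\|$.

(c) If $\eta<1/L$, $\Lambda>1$ and the uploads are exact, then (3) holds with $16$ replaced by $\ln\frac{\Lambda^2}{1-\eta L}$ and with the right side multiplied by $(1-1/\Lambda)^2$.

*Proof:* See Appendix D.

**Remark 2.**

- Let $\eta=1/L$ and $\beta\le1/3$. Since $\tau_\mu\le\min\{\tau,1/\mu\}$, Theorems 3 and 4 give, for every $K$,
$$\mathcal E^*=\Theta\left(\frac{\theta^2}{\mu}\Big(1+\frac{\beta^2\min\{K,\kappa\}^2}{\kappa}\Big)\right),$$
and RAGA attains this order. Local updates cost only a constant factor up to $K\approx\sqrt\kappa/\beta$. When $\beta^2\kappa>1$, the gap then grows quadratically in $K$ until $K\approx\kappa$.
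- Fix $\beta=1/n$ and $\eta=1/L$, and let $\kappa\to\infty$ and $K/\kappa\to\infty$. The upper and lower bounds then have the same leading term:
$$\mathcal E^*=(1+o(1))\,\frac{\beta^2}{1-2\beta}\cdot\frac{L\theta^2}{2\mu^2}.$$
In this limit, no use of momentum, filtering or history improves on the plain geometric median.
- The proofs of (a) and (b) are unchanged if the server picks any step count $K^t\ge K$ in each round. With $\mu=0$, they also give $\mathbb E\|\nabla F\|\ge\beta L\tau\theta/16$ for convex losses.

## V. Conclusion

Under Byzantine attacks, local updates raise the error floor of every server, by an amount governed by the product of the Byzantine share and the local horizon. For strongly-convex losses at $\eta=1/L$ and $\beta\le1/3$, RAGA is already minimax optimal. For non-convex losses, its floor can be reduced from exponential to linear in $K$, and no further.

We have not settled whether the logarithm in Theorem 4(c) is necessary, or whether the floor of Theorem 1 can be reached in polynomially many rounds.

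## Appendix A. Proof of Theorem 1

### Upper bound

Let $f$ have an $L$-Lipschitz gradient. Since $\eta L\le1$, for every vector $e$,
$$f\big(x-\eta(\nabla f(x)+e)\big)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac\eta2\|e\|^2. \tag{4}$$
Let $u_0,\dots,u_K$ be gradient descent iterates on $f$, and put $a_k=\|\nabla f(u_k)\|$ and $z=(u_0-u_K)/\tau$. By (4) and the Cauchy–Schwarz inequality,
$$f(u_0)-f(u_K)\ge\frac\eta2\sum_{k<K}a_k^2\ge\frac\tau2\|z\|^2. \tag{5}$$
Smoothness gives $(1-\eta L)a_k\le a_{k+1}\le(1+\eta L)a_k$, so
$$\eta\sum_{k<K}a_k^2\ge a_0^2\,\frac{1-(1-\eta L)^{2K}}{L(2-\eta L)}\ge a_0^2\,\frac{1-e^{-2\Lambda}}{2L}\ge\frac{\tau a_0^2}{1+2\Lambda}. \tag{6}$$
Smoothness also gives $f(u_0)-f(u_K)\le a_0\tau\|z\|+\frac L2\tau^2\|z\|^2$. With $B=1+2\Lambda$, these inequalities imply $a_0^2\le2Ba_0\|z\|+\frac12B^2\|z\|^2$. Hence
$$a_0\le(1+\sqrt{3/2})B\|z\|\le5(1+\Lambda)\|z\|. \tag{7}$$

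*The server.* For every pair $(A,j)$ with $j\in A\subseteq\{1,\dots,M\}$, the server keeps a point, initially $0$. It serves the pairs cyclically. To serve $(A,j)$, it broadcasts that pair's point $w$ and replaces it by $w-\tau z_m$. Here $m$ is the first member of $A$ with $\|z_m\|>5\theta$, and $m=j$ if there is none.

Call a broadcast *safe* if users of total share above $1/2$ answered it with norm at most $5\theta$. After round $T$, the server draws a fresh index $J$ with $\Pr(J=m)=\alpha_m$. It outputs the safe broadcast at which the upload of user $J$ had the smallest norm, or $0$ if no broadcast was safe.

*Analysis.* Fix $0<\varepsilon\le\theta$ and $j\in\mathcal H$. The point of the pair $(\mathcal H,j)$ depends only on honest uploads. For honest $m$, the function $F_j-F_m$ is $2\theta$-Lipschitz. By (5), a move with $\|z_m\|>5\theta$ therefore lowers $F_j$ by at least
$$\tfrac\tau2\|z_m\|^2-2\theta\tau\|z_m\|\ge\tfrac52\tau\theta^2.$$
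Every other move starts from a safe broadcast and lowers $F_j$ by at least $\frac\tau2\|z_j\|^2$. So within $1+2(F_j(0)-\inf F_j)/(\tau\varepsilon^2)$ visits, this pair produces a safe broadcast with $\|z_j\|\le\varepsilon$.

Let $T$ be large enough for this to have happened for every honest $j$. If $J$ is honest, (7) and Assumption 2 give $\|\nabla F(\hat w^T)\|\le\theta+5(1+\Lambda)\varepsilon$.

If $J$ is Byzantine, which has probability at most $\beta$, the output is still safe. Some honest user answered it with norm at most $5\theta$, so $\|\nabla F(\hat w^T)\|\le\theta+25(1+\Lambda)\theta$. Letting $\varepsilon\to0$ gives
$$\mathcal G^*\le\theta+25\beta(1+\Lambda)\theta\le25\theta(1+\beta\Lambda).$$

### Lower bound

We begin with the usual two-point argument. Take $n$ users of equal share on $\mathbb R$, all uploading as if their loss were $\frac a2w^2$, where $0<a\le L$. One user is Byzantine, with true loss $\frac a2w^2\pm n\theta w$. Then $F'(w)=aw\pm\theta$, and the server cannot tell the sign. Averaging over the sign gives
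$$\mathcal G^*\ge\theta,\qquad\text{and, with }a=\mu,\qquad\mathcal E^*\ge\frac{\theta^2}{2\mu}. \tag{8}$$

It remains to prove $\mathcal G^*\ge\beta\Lambda\theta/44$ for $\Lambda\ge1$, because $\max\{1,x/44\}\ge(1+x)/45$. We use the following lemma, proved in Appendix E.

**Lemma 1.** Let $d_0,\dots,d_K>0$ with $d_0=1$ and $d_K=q<1$. Put $Y=\frac1{1-q}\sum_{k<K}d_k$. There is an even function $\psi\ge0$, with $\psi(0)=0$ and a Lipschitz derivative, such that:

1. almost everywhere, $\psi''$ takes one of the values $(1-d_{k+1}/d_k)/\eta$, $0\le k<K$;
2. $\psi'(Y)=1/\eta$, and $\psi'(qy)=q\psi'(y)$ for all $y$;
3. for every $s>0$, $K$ gradient steps of size $\eta$ on $\psi_s(y)=s^2\psi(y/s)$ send every $y$ to $qy$.

Given such a $\psi$, put $\lambda=(1-q^{1/K})/\eta$ and take $r=\theta/\lambda$ in Section III. Let $\Pi_j$ be the orthogonal projection onto $v_j^\perp$. In instance $(j,s)$, the honest losses are
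$$F_m(w)=\tfrac\lambda2\|\Pi_j(w-x_m)\|^2+\psi_s(y_j(w)),\qquad m\ne j. \tag{9}$$
Since $y_j(w)=\langle w-x_m,v_j\rangle$, the $K$ local steps multiply both components of $w-x_m$ by $q$. Thus (2) holds. Also, $\nabla F_m-\nabla F=\lambda(c_j-x_m)$ has norm $\theta$, so Assumption 2 holds.

Now let $b=1/(1+\eta L)$ and
$$d_k=\max\{b^k,\tfrac12b^{K-k}\}.$$
Since $b^K\le1/(1+\Lambda)\le1/2$, we have $d_0=1$ and $q=1/2$. All ratios $d_{k+1}/d_k$ lie in $[b,1/b]$, so $|\psi''|\le L$. Moreover $\lambda=(1-2^{-1/K})/\eta\le1/\tau\le L$. Hence Assumption 1 holds, and $h\ge\beta\theta\tau$.

Summing geometric series gives
$$Y\le2\,\frac{1+b/2}{1-b}\le\frac5{\eta L},$$
so $\psi'(Y)\ge LY/5$. For $u\in[0.9Y,1.1Y]$, it follows that $\psi'(u)\ge LY/10\ge Lu/11$.

The ratio $\psi'(u)/u$ is even and invariant under doubling, and $1.1/0.9>2^{1/4}$. Therefore, for every $y$, some scale $s\in\{1,2^{1/4},2^{1/2},2^{3/4}\}$ satisfies $|\psi_s'(y)|\ge L|y|/11$.

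In instance $(j,s)$ we have $\|\nabla F(w)\|\ge|\psi_s'(y_j(w))|$. By (1), for every $w$ the average of this quantity over the $4n$ instances is at least
$$\frac L{44}\cdot\frac1n\sum_j|y_j(w)|\ge\frac{Lh}{44}\ge\frac{\beta\Lambda\theta}{44}.$$
The argument of Section III completes the proof. ∎

## Appendix B. Proof of Theorem 2

We use the following lemma, proved in Appendix F.

**Lemma 2.** Suppose the points $u_m$, $m\in\mathcal H$, lie in a ball of radius $r$. Whatever the other points are, every minimizer $g$ of $\sum_m\alpha_m\|g-u_m\|$ is within $S_\beta r$ of $\operatorname{conv}\{u_m:m\in\mathcal H\}$.

The geometric median commutes with the map $z\mapsto w^t-\tau z$. So RAGA can be written as
$$w^{t+1}=(1-\gamma^t)w^t+\gamma^tg^t,$$
where $g^t$ is a geometric median of points that equal $\phi_m^K(w^t)$ for honest $m$.

Let $\phi(w)=w-\eta\nabla F(w)$. This map is $(1-\eta a)$-Lipschitz, with $a=-L$ in general and $a=\mu$ under Assumption 3. Since $\|\phi_m(w)-\phi(w)\|\le\eta\theta$, induction gives
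$$\|\phi_m^K(w)-\phi^K(w)\|\le\theta\tau_a,\qquad m\in\mathcal H. \tag{10}$$
Note that $L\tau_{-L}=Q$.

**Part (a).** We give the example for both $a=-L$ and $a=\mu$. Let $f(x)=\frac a2x^2$ for $|x|\le\theta\tau_a$, and continue $f$ as a $C^1$ function with second derivative $L$ outside this interval. Put
$$F(x,y)=f(x)+\tfrac L2y^2.$$
Two honest users, each of share $(1-\beta)/2$, have losses $F\pm\theta x$. The attacker has share $\beta$ and true loss $F$, and it uploads $0$. Assumptions 1 and 2 hold, and so does Assumption 3 when $a=\mu$.

After translating the instance, we may assume $w^1=(0,S_\beta\theta\tau_a)$. The local iterates satisfy $|x|\le\theta\tau_a$, and the two honest uploads are
$$\frac{\theta\tau_a}{\tau}(\pm1,\xi),\qquad \xi=S_\beta\big(1-(1-\eta L)^K\big)\in(0,S_\beta].$$
The share-weighted sum of their unit vectors has norm
$$(1-\beta)\frac{\xi}{\sqrt{1+\xi^2}}\le(1-\beta)\frac{S_\beta}{\sqrt{1+S_\beta^2}}=\beta .$$
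This is the optimality condition for $0$ to be a geometric median. The median is unique because the three uploads are not collinear. Hence RAGA never moves, and $\|\nabla F(w^t)\|=LS_\beta\theta\tau_a$. Taking $a=-L$ proves (a).

**Part (b).** Let $u_k=\phi^k(w^t)$ and $a_k=\|\nabla F(u_k)\|$. Since $\Lambda\ge1$, (6) gives $\eta\sum_{k<K}a_k^2\ge a_0^2/(3L)$. From $a_k\ge(1+\eta L)^{k-K}a_K$ we also get
$$\eta\sum_{k<K}a_k^2\ge a_K^2\,\frac{1-(1+\eta L)^{-2K}}{L(2+\eta L)}\ge\frac{a_K^2}{4L}.$$
By (10) and Lemma 2, $\|w^{t+1}-u_K\|\le R$, where $R=(1+S_\beta)Q\theta/L$. Using (5), the average of the two bounds above, and smoothness,
$$F(w^{t+1})\le F(w^t)-\frac{a_0^2}{12L}-\frac{a_K^2}{16L}+a_KR+\frac L2R^2\le F(w^t)-\frac{a_0^2}{12L}+\frac92LR^2 .$$
Summing over $t$ proves (b). ∎

## Appendix C. Proof of Theorem 3

The converse is the example of Appendix B with $a=\mu$, where $F(w^t)-F^*=\frac L2(S_\beta\theta\tau_\mu)^2$.

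For the upper bound, define
$$\mathcal C=\Big\{w:F(w)-F^*\le\frac{(1+S_\beta)^2\theta^2}{2\mu}\Big\},\qquad D(w)=\operatorname{dist}(w,\mathcal C).$$
The function $D$ is convex and $1$-Lipschitz. By (4) and the inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$,
$$F(\phi(u)-\eta e)-F^*\le(1-\eta\mu)(F(u)-F^*)+\tfrac\eta2\|e\|^2 .$$
So for $u\in\mathcal C$, the ball of radius $\eta(1+S_\beta)\theta$ around $\phi(u)$ lies in $\mathcal C$.

Let $m$ be honest, and let $u$ be the projection of a point $x$ onto $\mathcal C$. Then $\|\phi_m(x)-\phi(u)\|\le(1-\eta\mu)D(x)+\eta\theta$, and therefore
$$D(\phi_m(x))\le\big((1-\eta\mu)D(x)-\eta S_\beta\theta\big)^+ .$$
Put $\omega=(1-\eta\mu)^K=1-\mu\tau_\mu$ and $R=S_\beta\theta\tau_\mu$. Iterating $K$ times gives
$$D(\phi_m^K(w^t))\le(\omega D(w^t)-R)^+.$$
By convexity, the same bound holds on the convex hull of the honest local models. By (10) and Lemma 2, $g^t$ is within $R$ of that hull.

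The convex function $V=(D-R)^+$ thus satisfies
$$V(g^t)\le(\omega D(w^t)-R)^+\le\omega V(w^t).$$
Hence $V(w^{t+1})\le(1-\gamma^t\mu\tau_\mu)V(w^t)$. Also $V(w^1)\le\|w^1-w^*\|$.

Finally, $\sqrt{2(F-F^*)}$ is $\sqrt L$-Lipschitz, because $\|\nabla F\|^2\le2L(F-F^*)$. On $\mathcal C$ it is at most $(1+S_\beta)\theta/\sqrt\mu$. The theorem follows from $D\le R+V$. ∎

## Appendix D. Proof of Theorem 4

The bound $\theta^2/(2\mu)$ is (8).

**Parts (a) and (b).** In Section III, take
$$r=\frac\theta{\mu+16/\tau},\qquad \nu=\frac{8r}\tau,\qquad \ell=L-\mu .$$
In instance $j$, the honest losses are
$$F_m(w)=\frac\mu2\|w-x_m\|^2+\min_{u\in C_j}\Big\{\nu\|u-x_m\|+\frac\ell2\|w-u\|^2\Big\},\qquad m\ne j.$$
Let $P_m(w)$ be the minimizer $u$. The second summand is the Moreau envelope of a proper closed convex function. It is therefore convex, and its gradient $\ell(w-P_m(w))$ is $\ell$-Lipschitz [18]. So Assumptions 1 and 3 hold.

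*Heterogeneity.* The problems defining $P_m(w)$ and $P_{m'}(w)$ have $\ell$-strongly-convex objectives on $C_j$ whose difference is $2\nu$-Lipschitz. Hence $\ell\|P_m(w)-P_{m'}(w)\|\le2\nu$. Averaging over honest $m'$,
$$\|\nabla F_m-\nabla F\|\le\mu\|x_m-c_j\|+2\nu=\theta .$$

*Local trajectories.* Let $\rho=\|w-x_m\|$ and $u=P_m(w)$. Then $\|u-x_m\|\le2r$.

Suppose $u\ne x_m$, and let $e$ be the unit vector from $x_m$ to $u$. Moving $u$ toward $x_m$ is feasible, so optimality gives $\nu+\ell\langle u-w,e\rangle\le0$. This implies $\ell\|u-x_m\|\le\ell\rho-\nu$. Since
$$\phi_m(w)-x_m=(1-\eta L)(w-x_m)+\eta\ell(u-x_m),$$
the distances $\rho_k=\|\phi_m^k(w)-x_m\|$ obey
$$\rho_{k+1}\le(1-\eta L)\rho_k+\eta\min\{2\ell r,\ (\ell\rho_k-\nu)^+\}. \tag{11}$$
In particular, they are non-increasing.

In case (a), $\eta L=1$. Then $\rho_1\le2r$ and $\rho_{k+1}\le(\rho_k-\eta\nu)^+$. As $(K-1)\eta\nu\ge4r$, we get $\rho_K=0$. Thus (2) holds with $q=0$.

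In case (b), call step $k$ *slow* if $\nu/\ell<\rho_k<4r$. By (11), a slow step lowers $\rho_k$ by at least $\eta\nu$. There are therefore at most $4r/(\eta\nu)=K/2$ slow steps. Every other step has $\rho_{k+1}\le(1-\eta L/2)\rho_k$. Hence $\rho_K\le e^{-\Lambda/4}\rho_0$.

The vector $\tilde z=(w-x_m)/\tau$ thus differs from the honest upload by $\rho_K/\tau\le e^{-\Lambda/4}\|\tilde z\|$. The attacker substitutes $\tilde z$, and the server again sees the uploads given by (2) with $q=0$.

*The gap.* Since $C_j$ lies in the hyperplane $y_j=0$, each honest loss is $\frac L2y_j(w)^2$ plus a function of $\Pi_jw$. Hence
$$F(w)-F^*\ge\tfrac L2y_j(w)^2,\qquad \|\nabla F(w)\|\ge L|y_j(w)|.$$
By (1) and Jensen's inequality, the averages over $j$ are at least $\frac L2h^2$ and $Lh$. The first bound is (3). The second, with $\mu=0$, gives the last claim of Remark 2.

**Part (c).** Let $N$ be the least integer with $(1-\eta L)^N\le\Lambda^{-2}$. Since $e^{-\Lambda}\le\Lambda^{-2}<1$, we have $1\le N\le K$. Apply Lemma 1 with
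$$d_k=(1-\eta L)^{\min\{k,N\}}(1-\eta\mu)^{(k-N)^+},$$
and use the losses (9). Then $\psi''\in\{\mu,L\}$ almost everywhere and $\lambda\in[\mu,L]$, so Assumptions 1–3 hold.

By the choice of $N$,
$$(1-\eta L)\Lambda^{-2}(1-\eta\mu)^K\le q\le\Lambda^{-2}.$$
Taking $K$th roots in the left inequality and using $e^{-x}\ge1-x$ gives
$$\lambda\le\mu+\frac1\tau\ln\frac{\Lambda^2}{1-\eta L}.$$
Furthermore,
$$Y\le\frac{1/(\eta L)+K\Lambda^{-2}}{1-\Lambda^{-2}}=\frac1{\eta L(1-1/\Lambda)} .$$
Choose $s=h/Y$. Then $\psi_s'(h)=h/(\eta Y)\ge(1-1/\Lambda)Lh$.

In instance $j$ we have $F(w)-F^*\ge\psi_s(y_j(w))$. By (1) and convexity, the average over $j$ is at least
$$\psi_s(h)\ge\frac{\psi_s'(h)^2}{2L}\ge\Big(1-\frac1\Lambda\Big)^2\frac{Lh^2}2 .$$
Substituting $h=S_{1/n}\theta/\lambda$ proves (c). ∎

## Appendix E. Proof of Lemma 1

Extend the sequence to all integers by $d_{k+K}=qd_k$, and put $Y_k=\sum_{i\ge k}d_i$. Then $Y_0=Y$ and $Y_{k+K}=qY_k$. The intervals $I_k=[Y_{k+1},Y_k]$ have length $d_k$ and cover $(0,\infty)$.

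Let $\chi$ be the odd increasing homeomorphism of $\mathbb R$ that maps each $I_k$ affinely onto $I_{k+1}$. Its $K$th iterate maps $I_k$ affinely and increasingly onto $I_{k+K}=qI_k$. Hence $\chi^K(y)=qy$ for all $y$.

Define $\psi(0)=0$ and $\psi'(y)=(y-\chi(y))/\eta$. This derivative is odd and is positive for $y>0$, so $\psi$ is even and nonnegative.

- The slope of $\chi$ on $I_k$ is $d_{k+1}/d_k$, which is $K$-periodic in $k$. This gives the Lipschitz property and claim 1.
- We have $\psi'(Y_0)=d_0/\eta$, and $\chi$ commutes with $\chi^K$. This gives claim 2.
- A gradient step on $\psi_s$ is the map $y\mapsto s\chi(y/s)$, whose $K$th iterate is $y\mapsto qy$. This gives claim 3. ∎

## Appendix F. Proof of Lemma 2

If $g$ equals an honest point, there is nothing to prove. Otherwise, put $\rho_m=\|u_m-g\|>0$ for $m\in\mathcal H$. Subgradients of the norm have length at most one, so the optimality of $g$ gives
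$$\Big\|\sum_{m\in\mathcal H}\alpha_m\frac{u_m-g}{\rho_m}\Big\|\le\beta .$$
Let $Z=\sum_{m\in\mathcal H}\alpha_m/\rho_m$ and $\pi_m=\alpha_m/(Z\rho_m)$. The point $\bar u=\sum_{m\in\mathcal H}\pi_mu_m$ lies in the honest convex hull. With $\delta=\|\bar u-g\|$,
$$Z\delta\le\beta,\qquad Z\sum_{m\in\mathcal H}\pi_m\rho_m\ge1-\beta .$$
A distribution supported in a ball of radius $r$ has variance at most $r^2$. Therefore
$$\Big(\sum_{m\in\mathcal H}\pi_m\rho_m\Big)^2\le\sum_{m\in\mathcal H}\pi_m\rho_m^2\le\delta^2+r^2 .$$
Together these give $(1-\beta)^2\delta^2\le\beta^2(\delta^2+r^2)$, which is $\delta\le S_\beta r$. ∎
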